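\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\wt}{\tilde{\boldsymbol{w}}}
\newcommand{\eo}{e_{\mathrm{o}}}
\newcommand{\beo}{\boldsymbol{e}_{\mathrm{o}}}
\newcommand{\Jm}{J_{\min}}
\newcommand{\Sm}{S_{\max}}

\begin{document}
\begin{frontmatter}

\title{The Largest Non-Wiener Gain of the Deficient-Length LMS Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an adaptive filter is shorter than the unknown plant, analyses based on the independence assumption predict that the mean-squared error of the least mean squares (LMS) algorithm stays above that of the Wiener filter of the same length. The actual algorithm can go below this floor, and this paper determines how far. The input is a Gaussian moving average with $M$ coefficients, and the step size is only required to be mean-square stable. It is proved that the largest ratio between the Wiener error and the steady-state LMS error, over all filter lengths, coloring filters and plants, is of order $\log^2M$. This order is attained for every filter length $N\ge M$ once $M$ is large. It is attained with nearly white inputs and with a step size that is a small fixed fraction of the classical stability limit. Neither the independence assumption nor a small step size expansion is employed.
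\end{abstract}

\end{frontmatter}

\section{Introduction}

The least mean squares (LMS) algorithm is usually regarded as an inexpensive way of approaching the Wiener filter, at the price of an excess mean-squared error (MSE) caused by gradient noise~\cite{Sayed}. In tasks such as echo cancellation, the plant is often longer than the adaptive filter. The Wiener error $\Jm$ then includes the contribution of the unmodeled coefficients, and it is customarily treated as a floor for the steady-state MSE $J$.

The independence assumption (\texttt{IA}), on which the classical deficient-length model rests~\cite{Mayyas}, always yields $J\ge\Jm$. Lara, Tarrataca and Haddad~\cite{Lara} removed \texttt{IA} from this model by extending the exact expectation analysis of~\cite{Florian,Douglas}. For a moving average input with $M$ coefficients, their state equations give the exact MSE and the exact stability limit. In their experiments \texttt{IA} is accurate for small step sizes and too optimistic for large ones. Since the number of equations grows very quickly with $M$ and with the filter length $N$, the method cannot tell how large the discrepancy may become, in particular in the opposite direction. This motivates the question addressed here: \emph{by how much can a mean-square stable deficient-length LMS filter outperform the best fixed filter of its own length?}

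That LMS can outperform a finite Wiener filter is well known. Such \emph{non-Wiener} behavior has been studied mainly for sinusoidal or narrowband signals~\cite{Glover,Reuter,Beex}. It is usually quantified through the transfer function approximation~\cite{Clarkson,Reuter}, which is related to the wave theory of long filters~\cite{Butterweck}. The closest rigorous result appears to be that of Quirk, Milstein and Zeidler~\cite{Quirk}, who bound the LMS error from below by the error of the optimal estimator with access to the past of both the input and the reference signals. In system identification, that estimator reproduces the entire plant. Their bound therefore reduces to the measurement noise variance, and it places no limit on $\Jm/J$ as the noise vanishes.

This paper shows that, for Gaussian inputs, stability itself imposes such a limit, and finds its order:
\begin{equation}
\sup\frac{\Jm}{J}\asymp\log^2M\qquad(M\to\infty).\label{eq:intro}
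\end{equation}
The supremum runs over filter lengths, coloring filters, plants and stable step sizes. The gain is thus unbounded, but in decibels it grows only as $20\log_{10}\log M$. Narrowband inputs are not needed to reach this order: a small jump in an otherwise flat spectrum is enough.

Section~\ref{sec:lms} sets out the model, and Section~\ref{sec:classical} identifies the term that the classical analysis discards. Section~\ref{sec:exact} derives the exact bounds. Section~\ref{sec:results} assembles them into the main theorem and discusses its consequences. Section~\ref{sec:conc} lists what remains open.

\section{LMS Algorithm}\label{sec:lms}

Let $\x(k)\triangleq[x(k)\ \cdots\ x(k-N+1)]^T$. Starting from a deterministic $\bs w(0)\in\mathbb R^N$, the LMS algorithm with step size $\beta>0$ computes
\begin{equation}
e(k)=d(k)-\x^T(k)\bs w(k),\qquad \bs w(k+1)=\bs w(k)+\beta\x(k)e(k).
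\end{equation}
As in~\cite{Lara}, the signals are
\begin{equation}
x(k)=\sum_{m=0}^{M-1}b_mu(k-m),\qquad d(k)=\sum_{i=0}^{N+P-1}w_i^\star x(k-i)+\nu(k),\label{eq:model}
\end{equation}
where $P$ is the number of unmodeled coefficients. The real numbers $b_m$ are not all zero, and the $u(k)$, $k\in\mathbb Z$, are independent standard Gaussian variables. The noise satisfies the usual hypothesis.

\begin{quote}
\textit{Noise Assumption} (\texttt{NA}). The sequence $\nu$ is i.i.d.\ and independent of $u$, with mean zero and variance $\sigma_\nu^2\ge0$.
\end{quote}

Given the input, $e(k)$ and $\bs w(k)$ are affine in the noise. Their second moments thus depend on its law only through $\sigma_\nu^2$, and we may take $\nu$ to be Gaussian. Define
\[
r(l)\triangleq\E[x(l)x(0)],\quad S(\theta)\triangleq\Big|\sum_mb_me^{-\mathrm im\theta}\Big|^2,\quad \Sm\triangleq\max_\theta S(\theta).
\]
The matrix $\bs R_x\triangleq\E[\x(k)\x^T(k)]$ is positive definite, with eigenvalues between $\min S$ and $\Sm$. The Wiener filter and its error are
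\[
\bs w_{\mathrm o}\triangleq\bs R_x^{-1}\E[\x(k)d(k)],\qquad \eo(k)\triangleq d(k)-\x^T(k)\bs w_{\mathrm o}.
\]
Thus $\E[\x(k)\eo(k)]=\bs0$. We assume that $\Jm\triangleq\E[\eo^2(k)]$ is positive. The deviation $\wt(k)\triangleq\bs w_{\mathrm o}-\bs w(k)$ obeys
\begin{equation}
e(k)=\eo(k)+\x^T(k)\wt(k),\qquad\wt(k+1)=\wt(k)-\beta\x(k)e(k).\label{eq:dev}
\end{equation}
The transition matrix of this recursion is
\[
\bs\Phi(k,j)\triangleq[\bs I-\beta\x(k-1)\x^T(k-1)]\cdots[\bs I-\beta\x(j)\x^T(j)].
\]

The algorithm is called \emph{mean-square stable} if $\sup_k\E\|\bs w(k)\|^2<\infty$ for every $\bs w(0)$. This holds whenever the eigenvalue criterion of~\cite{Lara} is met. Set
\begin{equation}
J\triangleq\limsup_{k\to\infty}\E[e^2(k)],\qquad G(N,M)\triangleq\sup\frac{\Jm}{J},
\end{equation}
where the supremum is over all $b_m$, $P$, $w_i^\star$, $\sigma_\nu^2$, $\bs w(0)$ and all mean-square stable $\beta$. Since the coloring filter can be padded with zeros, $G(N,M)$ is nondecreasing in $M$.

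Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_{L^p}\triangleq(\E\|Y\|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Classical Statistical Analysis}\label{sec:classical}

Equation~\eqref{eq:dev} gives, without approximation,
\begin{equation}
\E[e^2(k)]=\Jm+\E\big[(\x^T(k)\wt(k))^2\big]+2\E\big[\eo(k)\x^T(k)\wt(k)\big].\label{eq:cross}
\end{equation}
Under \texttt{IA}, $\wt(k)$ is independent of $\x(k)$ and $d(k)$. The last term then vanishes, and the predicted gain is at most one. When $P=0$ this conclusion is correct, because $\eo=\nu$ and \texttt{NA} cancels the same term. Any gain is therefore a consequence of deficient length.

The transfer function approximation~\cite{Clarkson} suggests how large it may be. Replacing $\x^T(k)\x(k-l)$ by its mean $Nr(l)$ turns $e$ into the output of a filter with input $\eo$ and frequency response
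\begin{equation}
\Big[1+\beta N\sum_{l=1}^{M-1}r(l)e^{-\mathrm il\theta}\Big]^{-1}.\label{eq:tf}
\end{equation}
The real part of the sum is bounded by $\Sm$. Its imaginary part is a Hilbert transform of $S$, which can be of order $\Sm\log M$ near a jump of the spectrum. This is only a heuristic. The neglected fluctuations contain all the gradient noise, and they are not small when $\beta N\Sm$ is of order one. The next section controls them.

\section{Exact Analysis}\label{sec:exact}

Two elementary facts are used repeatedly. First, for any finitely supported sequence $f$ and any $Y\in L^2$,
\begin{equation}
\E\Big[\sum_kf(k)x(k)\Big]^2\le\Sm\|f\|^2,\qquad\sum_k\big(\E[x(k)Y]\big)^2\le\Sm\E[Y^2].\label{eq:bessel}
\end{equation}
The first inequality follows from Parseval's identity, and the second is its dual.

The second fact is Wick's decomposition~\cite[Ch.~3]{Janson}. A trilinear expression in three zero-mean jointly Gaussian factors is the sum of three \emph{contractions} and a \emph{Wick product}. In a contraction, one pair of factors is replaced by its covariance. The mean square of the Wick product is at most $6$ times that of the \emph{decoupled} expression, in which the factors keep their laws but are independent. Likewise, the variance of a bilinear expression is at most twice the mean square of its decoupled version.

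\subsection{Mean-Square Stability}

A step size limit of order $1/(N\Sm)$ is predicted for long filters by the wave theory~\cite{Butterweck}. We need a necessary condition of this form that holds for all $N$ and $M$.

\begin{lemma}\label{lem:step}
Mean-square stability implies $\beta N\Sm<7$.
\end{lemma}

\begin{proof}
Subtracting runs with different initial vectors shows that $\E\|\bs\Phi(n,0)\|_F^2\le B_0$ for some $B_0\ge1$ and all $n$. The entries of $\bs\Phi(n,0)$ are polynomials of degree at most $2n$ in a vector $\bs u$ of $D=n+N+M-2$ innovations. For the orthonormal Hermite polynomials and $0<t<1$, Mehler's formula gives
\[
\sum_{m\ge0}t^mH_m^2(s)=(1-t^2)^{-1/2}e^{ts^2/(1+t)}.
\]
Expand each entry in products of the $H_m$ and apply the Cauchy--Schwarz inequality. For \emph{every} $\bs u\in\mathbb R^D$, this yields
\begin{equation}
\max\{1,\|\bs\Phi(n,0)\|^2\}\le B_0t^{-2n}(1-t^2)^{-D/2}e^{t\|\bs u\|^2/(1+t)}.\label{eq:mehler}
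\end{equation}

Suppose that $\tau\triangleq\beta N\Sm\ge7$, and take $u(k)=2\cos(\theta k+\psi)$ with $S(\theta)=\Sm$. Then $x$ is a sinusoid of amplitude $2\sqrt{\Sm}$, so
\[
\beta\|\x(k)\|^2=2\tau[1+q\cos(2\psi+\psi_k)]
\]
for numbers $q$ and $\psi_k$ that do not depend on $\psi$. All the $\x(k)$ lie in a subspace of dimension at most two. The matrix $\bs\Phi(n,0)$ preserves this subspace and is the identity on its orthogonal complement. Hence the left side of~\eqref{eq:mehler} is at least
\[
|\det\bs\Phi(n,0)|=\prod_{k<n}\big|1-\beta\|\x(k)\|^2\big|.
\]
Take logarithms and average over $\psi$. The mean of $\|\bs u\|^2$ is $2D$, and the mean of $\log|a+b\cos\psi|$ is at least $\log(|a|/2)$ for real $a,b$. Dividing by $n$, letting $n\to\infty$ and choosing $t=4/5$, we obtain
\[
\tau-\tfrac12\le\tfrac{25}{16}\cdot\tfrac53\,e^{8/9}<6.4,
\]
which is a contradiction.
\end{proof}

\subsection{Input Memory Not Exceeding the Filter Length}

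The next lemma is an exact counterpart of~\eqref{eq:tf}.

\begin{lemma}\label{lem:id}
Let $M\le N$ and $J<\infty$. Let $\varphi(k)$ be a fixed finite linear combination of present and past samples of $u$ and $\nu$, with $\E[\x(k)\varphi(k)]=\bs0$. There is a stationary process $\zeta$ with $\|\zeta\|_{L^2}\le5N\Sm\|\varphi\|_{L^2}$ such that
\begin{equation}
\E[\varphi\eo]=\lim_{n\to\infty}\frac1n\sum_{k<n}\E\Big[e(k)\Big(\varphi(k)+\beta N\sum_{l=1}^{M-1}r(l)\varphi(k+l)+\beta\zeta(k)\Big)\Big].\label{eq:id}
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge2N$, and let $\mathcal F$ be generated by $u(j)$ and $\nu(j)$ for $j<k-2N$. Split $\varphi(k)$ into its $\mathcal F$-measurable terms and the remainder. The remainder and $\x(k)$ are jointly independent of $\mathcal F$, so $\E[\varphi(k)\x(k)\mid\mathcal F]=\bs0$. Consequently $\E[\varphi(k)\x^T(k)\wt(k-2N)]=0$, and~\eqref{eq:dev} gives
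\[
\E[\varphi\eo]=\E[\varphi(k)e(k)]+\beta\sum_{l=1}^{2N}\E\big[\varphi(k)\x^T(k)\x(k-l)e(k-l)\big].
\]
Average over $k$ and collect the terms that contain the same error sample. The boundary terms are bounded in number and, since $J<\infty$, in size. Thus $\E[\varphi\eo]$ is the limiting average of $\E[e(k)(\varphi(k)+\beta Y(k))]$, where
\[
Y(k)\triangleq\sum_{l=1}^{2N}\x^T(k)\x(k+l)\varphi(k+l).
\]

Apply Wick's decomposition to $Y(0)$. Contracting $\x(0)$ with $\x(l)$ gives $N\sum_lr(l)\varphi(l)$. Contracting $\x(l)$ with $\varphi(l)$ gives zero. The third contraction is
\[
\sum_{i=0}^{N-1}\sum_{l=1}^{2N}\E[x(-i-l)\varphi(0)]\,x(l-i),
\]
whose $L^2$ norm is at most $N\Sm\|\varphi\|_{L^2}$ by the two inequalities in~\eqref{eq:bessel}. Using the first of them twice, the decoupled expression has mean square at most $\Sm\cdot N\cdot\Sm\cdot2N\|\varphi\|_{L^2}^2$. Let $\zeta$ be the third contraction plus the Wick product. The claim follows from $1+\sqrt{12}<5$.
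\end{proof}

\begin{proposition}\label{prop:short}
If $M\le N$, then $\Jm/J\le[1+\beta N\Sm(6+\log M)]^2$.
\end{proposition}

\begin{proof}
We may assume $J<\infty$. Writing $r(l)$ as a Fourier coefficient of $S$ gives
\[
\Big|\sum_{l=1}^{M-1}r(l)e^{\mathrm il\theta}\Big|\le\frac{\Sm}{2\pi}\int_{-\pi}^{\pi}\min\Big\{M,\frac{\pi}{|\omega|}\Big\}d\omega=\Sm(1+\log M).
\]
Take $\varphi=\eo$ in~\eqref{eq:id}. The Cauchy--Schwarz inequality yields
\[
\Jm\le\sqrt{J\Jm}\,\big[1+\beta N\Sm(1+\log M)+5\beta N\Sm\big].\qedhere
\]
\end{proof}

\subsection{Arbitrary Input Memory}

For $M\gg N$, the preceding argument requires about $M$ lags and produces an additional term $M/N$. We therefore use a different test signal, obtained by a least squares fit in which each eigendirection of $\bs R_x$ has its own time scale.

The tool is the matrix Gaussian series inequality~\cite[Thm.~4.1.1]{Tropp}. If an $n_1\times n_2$ matrix $\bs Z$ is linear in a standard Gaussian vector, then
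\begin{equation}
\E\|\bs Z\|\le\sqrt{2\log(n_1+n_2)\max\{\|\E\bs Z^T\bs Z\|,\|\E\bs Z\bs Z^T\|\}}.\label{eq:nck}
\end{equation}
Iterating such an inequality after decoupling, as done below, is a standard technique that goes back to Haagerup and Pisier~\cite{HP}.

Let $\bs g$ be a standard Gaussian vector and let $\alpha\ge\gamma>0$. A matrix $\X=\X(\bs g)=\sum_tg_t\bs A_t$ is said to be of \emph{type} $(\alpha,\gamma)$ if
\[
\|\E\X^T\X\|\le\alpha^2,\qquad\|\E\X\X^T\|\le\gamma^2,\qquad\|\X(\bs g)\|_F^2\le\gamma^2\|\bs g\|^2\ \text{ for all }\bs g.
\]

\begin{lemma}\label{lem:mat}
Let $\X$ and $\X_1$ be of type $(\alpha,\gamma)$.

\emph{(a)} If the dimensions of $\X$ and the number of nonzero $\bs A_t$ are at most $n$, with $n\ge2$, then
\[
\E\|\X^T\X-\E\X^T\X\|\le C\alpha\gamma\log n.
\]

\emph{(b)} If $\bs v=\sum_tg_t\bs v_t$ and $\E[\X_1^T\bs v]=\bs0$, then
\[
\|\X_1^T\bs v\|_{L^2}\le\sqrt2\,\gamma\|\bs v\|_{L^2},\qquad\|\X\X_1^T\bs v\|_{L^2}\le5\alpha\gamma\|\bs v\|_{L^2}.
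\]
\end{lemma}

\begin{proof}
(a) Let $\X'$ be an independent copy of $\X$. The matrices $(\X\pm\X')/\sqrt2$ are again independent copies. By Jensen's inequality, the quantity to be bounded is therefore at most
\[
\E\|\X^T\X-\X'^T\X'\|\le2\E\|\X^T\X'\|.
\]
Let $\bs W$ be the vertical stack of the blocks $\X^T\bs A_t$. Applying~\eqref{eq:nck} conditionally on $\X$ gives
\[
\E\|\X^T\X'\|\le C\sqrt{\log n}\,\big(\gamma\E\|\X\|+\E\|\bs W\|\big).
\]
By~\eqref{eq:nck}, $\E\|\X\|\le C\alpha\sqrt{\log n}$. For $\bs W$, we first have
\[
\|\E\bs W^T\bs W\|=\Big\|\sum_t\bs A_t^T\E[\X\X^T]\bs A_t\Big\|\le\alpha^2\gamma^2.
\]
Next, for a stacked vector $\bs p=(\bs p_t)$, we have $\E\|\bs W^T\bs p\|^2=\sum_s\|\sum_t\bs A_t^T\bs A_s\bs p_t\|^2$. Given another stacked vector $\bs q=(\bs q_s)$, let $\bs p^a$ and $\bs q^b$ collect the $a$-th entries of the $\bs p_t$ and the $b$-th entries of the $\bs q_s$. The Cauchy--Schwarz inequality and the Frobenius condition give
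\[
\sum_{s,t}\bs q_s^T\bs A_t^T\bs A_s\bs p_t=\sum_{k,a,b}\X(\bs p^a)_{kb}\X(\bs q^b)_{ka}\le\gamma^2\|\bs p\|\|\bs q\|.
\]
Hence $\|\E\bs W\bs W^T\|\le\gamma^4\le\alpha^2\gamma^2$. A last use of~\eqref{eq:nck} gives $\E\|\bs W\|\le C\alpha\gamma\sqrt{\log n}$, which proves (a).

(b) The first bound is the bilinear Wick estimate. For the second, the Wick product has $L^2$ norm at most $\sqrt6\,\alpha\gamma\|\bs v\|_{L^2}$. The contraction of $\X_1$ with $\bs v$ vanishes. The contraction of $\X$ with $\X_1$ is $\E[\X\X_1^T]\bs v$, and $\|\E\X\X_1^T\|\le\gamma^2$ by Cauchy--Schwarz. The remaining one is $\sum_t\bs A_t\X_1^T\bs v_t$. Since $\|\sum_t\bs A_t\bs A_t^T\|\le\gamma^2$, its mean square is at most $\gamma^2\sum_t\E\|\X_1^T\bs v_t\|^2\le\gamma^4\E\|\bs v\|^2$. Finally, $\sqrt6+2<5$.
\end{proof}

\begin{proposition}\label{prop:long}
If $\beta N\Sm\le7$, then $\Jm/J\le C\log^2(N+M)$.
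\end{proposition}

\begin{proof}
Rescaling the input, the weights and $\beta$ leaves the errors and $\beta N\Sm$ unchanged, so assume $\Sm=1$. Let $\kappa\ge4800$ be an absolute constant, fixed in Step 2. Let $\ell\ge1$ be the least integer with $2^\ell\ge\kappa\ell^2(N+M)^2$, and put
\[
T\triangleq2^\ell,\qquad K\triangleq\kappa\ell^2,\qquad V\triangleq T\Jm.
\]
Then $\ell\le C\log(N+M)$. Consider any $T$ consecutive iterations, relabeled $0,\dots,T-1$, and collect their errors in $\bs e,\beo\in\mathbb R^T$. It suffices to prove
\begin{equation}
\E\|\bs e\|^2\ge cV/\ell^2.\label{eq:goal}
\end{equation}
Below, $\bs g$ collects the finitely many innovations and normalized noise samples on which $\beo$ and $\x(0),\dots,\x(T-1)$ depend.

\emph{Step 1: block matrices.} Let $\bs a_1,\dots,\bs a_N$ be orthonormal eigenvectors of $\bs R_x$, with eigenvalues $\rho_i\in(0,1]$, and set $\xi_i(k)\triangleq\bs a_i^T\x(k)$. For a power of two $t\le T$, divide $\{0,\dots,T-1\}$ into consecutive \emph{cells} of length $t$. Let $N'$ be the power of two in $[N,2N)$.

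Choose some indices $i$ and a power of two $t_i\le T$ for each. Let $\X$ have one column $\xi_i1_I\in\mathbb R^T$ for each chosen $i$ and each cell $I$ of length $t_i$. If the $t_i$ are all equal, or all at least $N'$, then
\begin{equation}
\E\X^T\X=\mathrm{diag}(\rho_it_i),\qquad\|\X\|_F^2\le N\|\bs g\|^2,\qquad\|\E\X\X^T\|\le2N.\label{eq:blocks}
\end{equation}
The first relation holds because the $\xi_i(k)$ are uncorrelated at each $k$. The second follows from $\|\X\|_F^2\le\sum_k\|\x(k)\|^2$ and $\Sm=1$.

For the third, write $\sum_kf(k)\xi_i(k)=\sum_m(\bs a_i\star f)(m)x(m)$, where $\star$ denotes cross-correlation. Orthonormality gives $\sum_{i=1}^N\|\bs a_i\star f\|^2=N\|f\|^2$ for every $f$, and~\eqref{eq:bessel} gives
\[
\E\|\X^Tf\|^2\le\sum_i\sum_I\|\bs a_i\star(f1_I)\|^2.
\]
If the $t_i$ are equal, this is at most $N\|f\|^2$. Otherwise, split each $I$ into cells $I'$ of length $N'$. Every integer lies in the support of at most two of the sequences $\bs a_i\star(f1_{I'})$ with $i$ fixed. The sum is thus at most $2\sum_{I'}\sum_i\|\bs a_i\star(f1_{I'})\|^2\le2N\|f\|^2$.

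The bounds in~\eqref{eq:blocks} persist when columns are deleted. All these matrices satisfy the size hypothesis of Lemma~\ref{lem:mat}(a) with $n=T^2$.

\emph{Step 2: the least squares fit.} Let $T_i$ be the least power of two not below $KN/\rho_i$, or $T$ if this is smaller. Then $T_i\ge N'$ and $\rho_iT_i\le2KN$. Let $\bs\Xi$ have the columns $\xi_i1_I/\sqrt{\rho_iT_i}$, for all $i$ and all cells $I$ of length $T_i$. Thus $\E\bs\Xi^T\bs\Xi=\bs I$.

By~\eqref{eq:blocks}, the columns with $\rho_iT_i\ge KN$ contribute at most $2/K$ to $\|\E\bs\Xi\bs\Xi^T\|$ and to $\|\bs\Xi\|_F^2/\|\bs g\|^2$. The other columns have $T_i=T$, so there are at most $N$ of them. Each $\xi_i$ is a moving average with fewer than $N+M$ coefficients, so its spectral density is at most $(N+M)\rho_i$. These columns therefore contribute at most $N(N+M)/T\le1/K$ to both quantities. Hence $\bs\Xi$ is of type $(1,\sqrt{3/K})$.

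Since $\E[\xi_i(k)\eo(k)]=0$, Lemma~\ref{lem:mat} gives
\begin{equation}
\E\|\bs\Xi^T\bs\Xi-\bs I\|\le\frac{C}{\sqrt\kappa}\le\frac1{200},\qquad\E\|\bs\Xi^T\beo\|^2\le\frac{6V}{K}.\label{eq:fit}
\end{equation}
This $C$ does not depend on $\kappa$, which we now fix large enough for the first bound.

\emph{Step 3: adaptation inside the cells.} Define a strictly lower triangular matrix $\bs L$ by $L_{kj}\triangleq\sum_i\xi_i(k)\xi_i(j)$ for $j<k$, the sum being over those $i$ for which $j$ and $k$ share a cell of length $T_i$. In~\eqref{eq:dev}, express each $\bs a_i^T\wt(k)$ through its value at the start of the current cell of length $T_i$. This shows that
\begin{equation}
(\bs I+\beta\bs L)\bs e-\beo\ \text{ lies in the column space of }\bs\Xi.\label{eq:range}
\end{equation}

Every pair $j<k$ lies in the left and right halves $I_-$ and $I_+$ of a unique cell $I$. Therefore
\[
\bs L=\sum_i\sum_{t<T_i}\ \sum_{|I|=2t}(\xi_i1_{I_+})(\xi_i1_{I_-})^T,
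\]
where $t$ runs over powers of two. Arrange the pairs $(i,t)$ into at most $2\ell$ groups. For $m=1,\dots,\ell$, one group contains the pairs with $t=2^{-m}T_i\ge N'$. For each $t<N'$, one group contains all pairs with that $t$.

Each group contributes a product $\X_+\X_-^T$ to $\bs L$. By~\eqref{eq:blocks}, both factors are of type $(\alpha,\sqrt{2N})$, with $\alpha^2=2N\max\{1,2^{-m}K\}$ for the first kind of group and $\alpha^2=2N$ for the second. Summing over the groups,
\[
\sum\alpha\le C\sqrt N(\sqrt K+\ell)\le C\sqrt N\ell,\qquad\sum\alpha^2\le CN\ell^2.
\]
Lemma~\ref{lem:mat}(a) gives $\E\|\X_\pm\|^2\le\alpha^2+C\alpha\sqrt N\ell$, and Lemma~\ref{lem:mat}(b) applies to $\X_-\X_+^T\beo$. Consequently
\begin{equation}
\E\|\bs L\|\le CN\ell^2,\qquad\|\bs L^T\beo\|_{L^2}\le CN\ell\sqrt V.\label{eq:L}
\end{equation}

\emph{Step 4: testing against the residual.} Since $\beo$ is Gaussian, $\E\|\beo\|^4\le3V^2$. The Paley--Zygmund inequality then gives $\|\beo\|^2\ge V/2$ with probability at least $1/12$. By~\eqref{eq:fit}, \eqref{eq:L} and Markov's inequality, each of the following fails with probability at most $1/100$:
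\begin{gather*}
\|\bs\Xi^T\bs\Xi-\bs I\|\le\tfrac12,\qquad\|\bs\Xi^T\beo\|^2\le600V/K,\\
\|\bs L\|\le CN\ell^2,\qquad\|\bs L^T\beo\|\le CN\ell\sqrt V.
\end{gather*}
All five inequalities thus hold on an event of probability at least $1/25$.

Let $\bs\Pi$ be the orthogonal projection onto the column space of $\bs\Xi$, and put $\bs\varphi\triangleq\beo-\bs\Pi\beo$. On this event,
\[
\|\bs\Pi\beo\|^2\le2\|\bs\Xi^T\beo\|^2\le\frac{V}{4\ell^2},\qquad\|\bs\varphi\|^2\ge\frac V4.
\]
Using~\eqref{eq:range} and $\beta N\le7$, we obtain
\begin{align*}
\|\bs\varphi\|^2=\bs\varphi^T(\bs I+\beta\bs L)\bs e
&\le\big(\|\bs\varphi\|+\beta\|\bs L^T\beo\|+\beta\|\bs L\|\|\bs\Pi\beo\|\big)\|\bs e\|\\
&\le C\ell\|\bs\varphi\|\|\bs e\|.
\end{align*}
Hence $\|\bs e\|^2\ge cV/\ell^2$ on the event, which proves~\eqref{eq:goal}.
\end{proof}

\subsection{A Configuration That Attains the Bound}

A matching example must be provably stable. The following block argument is of the kind used in~\cite{Macchi,Guo}, with the dependence on $N$ made explicit. Its last step is the energy conservation relation~\cite{Sayed}.

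\begin{lemma}\label{lem:stable}
There is an absolute $N_0$ with the following property. If $N\ge\max\{M,N_0\}$, $\frac12\le S\le\frac32$ and $\beta=10^{-3}/N$, then
\begin{equation}
\|\bs\Phi(k,0)\|_{L^{16}}\le2e^{-k/N^8}\qquad(k\ge0).\label{eq:decay}
\end{equation}
The algorithm is mean-square stable, $e(k)$ approaches a stationary process in $L^4$, and
\begin{equation}
J\le2\lim_{k\to\infty}\E[\eo(k)e(k)]+\Jm/N^2.\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
All estimates below are for large $N$. Put $\eta(k)\triangleq\max\{0,\beta\|\x(k)\|^2-1\}$, so that $\|\bs I-\beta\x(k)\x^T(k)\|\le e^{\eta(k)}$. The eigenvalues of $\bs R_x$ are at most $3/2$, and hence
\[
\E\big[e^{128N\eta(k)};\,\eta(k)>0\big]\le e^{-128N}(1-0.384)^{-N/2}\le e^{-N}.
\]
In particular, $\Pr[\eta(k)>0]$ and $\E[\eta^2(k)]$ are at most $e^{-N}$.

Let $n\triangleq2N^3$, and let $\mathcal A$ be the event that $\eta(k)=0$ for $0\le k<n$. Within a residue class modulo $2N$, the $\eta(k)$ are independent. H\"older's inequality over the classes gives $\E\exp(64\sum_{k<n}\eta(k))\le(1+e^{-N})^{N^2}\le2$. Thus, for $k\le n$,
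\begin{equation}
\E\big[\|\bs\Phi(k,0)\|^{32};\,\mathcal A^c\big]\le(2ne^{-N})^{1/2},\label{eq:bad}
\end{equation}
whereas $\|\bs\Phi(k,0)\|\le1$ on $\mathcal A$.

Each entry of $\hat{\bs R}\triangleq n^{-1}\sum_{k<n}\x(k)\x^T(k)$ has variance at most $2\Sm^2/n$, so $\E\|\hat{\bs R}-\bs R_x\|_F^2\le C/N$. With probability at least $1/2$, therefore, $\mathcal A$ holds and $\hat{\bs R}\succeq\bs I/4$. In that case take a unit vector $\bs z$ and put $y(k)\triangleq\x^T(k)\bs\Phi(k,0)\bs z$. Then
\begin{gather*}
\|\bs\Phi(n,0)\bs z\|^2\le1-\beta\sum_{k<n}y^2(k),\\
|\x^T(k)\bs z|=\Big|y(k)+\beta\sum_{j<k}\x^T(k)\x(j)y(j)\Big|\le\sum_{j<n}|y(j)|\qquad(k<n).
\end{gather*}
The second relation gives $1/4\le n\sum_{k<n}y^2(k)$, so $\|\bs\Phi(n,0)\|^2\le1-\beta/(4n)$. Together with~\eqref{eq:bad}, this yields
\[
\E\|\bs\Phi(n,0)\|^{32}\le1-\frac{\beta}{16n},\qquad\E\|\bs\Phi(k,0)\|^{32}\le2\quad(k\le n).
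\]
Cut $[0,k)$ into blocks of length $n$ and one shorter block. The even-numbered blocks are independent, as are the odd-numbered ones. By Cauchy--Schwarz,
\[
\E\|\bs\Phi(k,0)\|^{16}\le\sqrt2\,\Big(1-\frac{\beta}{16n}\Big)^{\lfloor k/n\rfloor/2}.
\]
This implies~\eqref{eq:decay}, because $\beta/n^2$ is of order $N^{-7}$.

Now write
\[
\wt(k)=\bs\Phi(k,0)\wt(0)-\beta\sum_{j=0}^{k-1}\bs\Phi(k,j+1)\x(j)\eo(j).
\]
By~\eqref{eq:decay} and H\"older's inequality, $\wt(k)$ approaches in $L^{16/3}$ the stationary process obtained by dropping the first term and summing over all $j<k$. This proves stability. It also shows that $e(k)$ approaches a stationary process $e$ in $L^4$, with $\|e\|_{L^4}\le CN^8\sqrt{\Jm}$.

Finally, \eqref{eq:dev} gives
\[
\|\wt(k+1)\|^2-\|\wt(k)\|^2=2\beta\eo(k)e(k)-\beta\big(2-\beta\|\x(k)\|^2\big)e^2(k).
\]
The left side has mean zero in steady state, and $2-\beta\|\x\|^2\ge1-\eta$. Hence
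\[
J\le2\E[\eo e]+\|\eta\|_{L^2}\|e\|_{L^4}^2\le2\E[\eo e]+CN^{16}e^{-N/2}\Jm,
\]
which gives~\eqref{eq:energy}.
\end{proof}

We now place a jump in the input spectrum at $\theta=\pi/2$ and concentrate the unmodeled part of the plant at that frequency.

\begin{proposition}\label{prop:example}
Let $0<\varepsilon\le\frac12$, $M\ge3$, $N\ge\max\{M,N_0\}$ and $\beta=10^{-3}/N$. There are a unit-variance input~\eqref{eq:model} with $1-\varepsilon\le S\le1+\varepsilon$ and a plant with $P<N+12M^2$ such that the algorithm is mean-square stable and, for all sufficiently small $\sigma_\nu^2\ge0$,
\[
\frac{\Jm}{J}>\Big[\frac{\varepsilon(\log M-1)}{5000\pi}\Big]^2.
\]
\end{proposition}

\begin{proof}
Set $r(0)=1$, $r(l)=0$ for $l\ge M$, and
\[
r(l)=\frac{2\varepsilon}{\pi}\Big(1-\frac lM\Big)\frac{\sin(\pi l/2)}{l}\qquad(1\le l<M).
\]
Then $S(\theta)-1=2\sum_{l\ge1}r(l)\cos l\theta$ is a Fej\'er mean of $\varepsilon\,\mathrm{sign}(\cos\theta)$, so $|S-1|\le\varepsilon$. The Fej\'er--Riesz theorem provides real $b_0,\dots,b_{M-1}$ with this spectrum, and Lemma~\ref{lem:stable} applies. Moreover,
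\begin{equation}
h\triangleq\sum_{l\ge1}|r(l)|=\frac{2\varepsilon}{\pi}\sum_{l<M,\ l\text{ odd}}\Big(\frac1l-\frac1M\Big)\ge\frac\varepsilon\pi(\log M-1).\label{eq:h}
\end{equation}

First let $\sigma_\nu^2=0$ and put $Q\triangleq6M^2$. Choose the first $N$ plant coefficients arbitrarily, set $w^\star_{2N+2j}=(-1)^ja$ for $0\le j<Q$, and set the others to zero. The output of the unmodeled part is independent of $\x(k)$, so
\[
\eo(k)=a\sum_{j=0}^{Q-1}(-1)^jx(k-2N-2j).
\]
Choose $a$ so that $\Jm=1$. Since $S\ge1/2$, we have $a^2\le2/Q$. The sum $\eo(k)+\eo(k-2)$ telescopes to two terms, so~\eqref{eq:bessel} gives
\begin{equation}
\|\eo(k)+\eo(k-2)\|_{L^2}\le\sqrt{3a^2}\le1/M.\label{eq:narrow}
\end{equation}

Apply Lemma~\ref{lem:id} with $\varphi(k)=\eo(k-1)$. By stationarity and~\eqref{eq:narrow},
\[
|\E[\varphi\eo]|=\tfrac12\big|\E[\eo(k-1)(\eo(k)+\eo(k-2))]\big|\le\frac1{2M}.
\]
Also $\|(-1)^j\eo(k+2j)-\eo(k)\|_{L^2}\le j/M$, while $r(2j+1)$ has sign $(-1)^j$ and modulus at most $1/(2j+1)$. It follows that
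\[
\Big\|\sum_{l=1}^{M-1}r(l)\varphi(k+l)-h\eo(k)\Big\|_{L^2}\le1.
\]
With $\mu\triangleq\beta N=10^{-3}$, identity~\eqref{eq:id} therefore yields
\[
\mu h\lim_{k\to\infty}\E[\eo(k)e(k)]\le\frac1{2M}+(1+\mu+7.5\mu)\sqrt J\le\frac1{2M}+2\sqrt J.
\]
Insert this in~\eqref{eq:energy} and use $\mu h\le M\le N$. The number $s\triangleq\mu h\sqrt J$ satisfies $s^2\le4s+2$, so $s<5$. With~\eqref{eq:h}, this is the claimed inequality.

By \texttt{NA}, noise adds $\sigma_\nu^2$ to $\Jm$ and a finite multiple of $\sigma_\nu^2$ to $J$. The strict inequality thus persists for small $\sigma_\nu^2$.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Largest Gain}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,M_0>0$ such that
\begin{align*}
G(N,M)&\le C\log^2(2M)&&\text{for all }N,M\ge1,\\
G(N,M)&\ge c\log^2\min\{N,M\}&&\text{for all }N,M\ge M_0.
\end{align*}
For $N\ge M$, the first bound may be replaced by $(43+7\log M)^2$.
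\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, every stable step size has $\beta N\Sm<7$. The upper bound then follows from Proposition~\ref{prop:short} when $M\le N$, and from Proposition~\ref{prop:long} when $M>N$. For the lower bound, use $G(N,M)\ge G(N,\min\{N,M\})$ and Proposition~\ref{prop:example} with $\varepsilon=1/2$.
\end{proof}

This proves~\eqref{eq:intro}. More precisely, for any fixed $\delta>0$, the largest gain in decibels is
\[
10\log_{10}G(N,M)=20\log_{10}\log M+O(1)\qquad(M\to\infty),
\]
uniformly over $N\ge M^\delta$.

\subsection{Comparison with the Classical Analysis}

In Proposition~\ref{prop:example}, the step size is $1/2000$ of the classical limit $2/\mathrm{Tr}[\bs R_x]$, and the eigenvalue spread is at most $(1+\varepsilon)/(1-\varepsilon)$. Nevertheless, any model that predicts $J\ge\Jm$ overestimates the MSE there by a factor that tends to infinity with $M$. A small normalized step size and a nearly white input are therefore not enough to make \texttt{IA} uniformly accurate for deficient-length filters.

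For $N\ge M$, Proposition~\ref{prop:short} supplies a condition that does protect the Wiener floor. If $\beta N\Sm\log(2M)\to0$, then $J\ge(1-o(1))\Jm$, uniformly over all plants.

\subsection{Role of the Input Distribution}

The upper bound in Theorem~\ref{thm:main} does not follow from second-order statistics alone. Let $x$ consist of independent equiprobable signs, each held for $M$ samples, with a uniformly random time offset. Its autocorrelation is that of~\eqref{eq:model} with $b_m=M^{-1/2}$.

Take $N=1$, $\beta=1$ and $d(k)=x(k-M)$, so that $\Jm=1$. Then $w(k+1)=x(k)d(k)$ is bounded. For $k\ge1$, the error vanishes except at the first sample of each holding interval, where its mean square is $2$. Hence $\Jm/J=M/2$. A Gaussian input with the same spectrum allows at most $C\log^2(2M)$.

\section{Conclusions}\label{sec:conc}

For Gaussian moving average inputs, the Wiener error is not a floor for the deficient-length LMS algorithm, even up to a constant factor. Mean-square stability does impose a floor of order $\Jm/\log^2M$, whatever the filter length, plant and noise level, and this order cannot be improved.

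Three matters remain open. First, the constants were not optimized. The guarantee in Proposition~\ref{prop:example} exceeds one only for extremely large $M$, so it establishes a growth rate and says little about practical filter sizes. Second, the two bounds do not match when $M$ grows faster than every power of $N$; the natural guess is that $\log^2\min\{N,M\}$ is the true order. Third, the proofs use Gaussian innovations and do not cover the Laplacian inputs also considered in~\cite{Lara}.

\begin{thebibliography}{99}
\bibitem{Sayed} A. H. Sayed, \emph{Adaptive Filters}, Wiley, 2008.
\bibitem{Mayyas} K. Mayyas, Performance analysis of the deficient length LMS adaptive algorithm, IEEE Trans. Signal Process. 53 (2005) 2727--2734.
\bibitem{Lara} P. Lara, L. D. T. J. Tarrataca, D. B. Haddad, Exact expectation analysis of the deficient-length LMS algorithm, arXiv:1810.12865, 2018.
\bibitem{Florian} S. Florian, A. Feuer, Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case), IEEE Trans. Acoust. Speech Signal Process. 34 (1986) 1542--1549.
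\bibitem{Douglas} S. C. Douglas, W. Pan, Exact expectation analysis of the LMS adaptive filter, IEEE Trans. Signal Process. 43 (1995) 2863--2871.
\bibitem{Glover} J. R. Glover, Adaptive noise canceling applied to sinusoidal interferences, IEEE Trans. Acoust. Speech Signal Process. 25 (1977) 484--491.
\bibitem{Reuter} M. Reuter, J. R. Zeidler, Nonlinear effects in LMS adaptive equalizers, IEEE Trans. Signal Process. 47 (1999) 1570--1579.
\bibitem{Beex} A. A. Beex, J. R. Zeidler, Steady-state dynamic weight behavior in (N)LMS adaptive filters, in: S. Haykin, B. Widrow (Eds.), \emph{Least-Mean-Square Adaptive Filters}, Wiley, 2003.
\bibitem{Clarkson} P. M. Clarkson, P. R. White, Simplified analysis of the LMS adaptive filter using a transfer function approximation, IEEE Trans. Acoust. Speech Signal Process. 35 (1987) 987--993.
\bibitem{Butterweck} H. J. Butterweck, Traveling-wave model of long LMS filters, in: S. Haykin, B. Widrow (Eds.), \emph{Least-Mean-Square Adaptive Filters}, Wiley, 2003, pp. 35--78.
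\bibitem{Quirk} K. J. Quirk, L. B. Milstein, J. R. Zeidler, A performance bound for the LMS estimator, IEEE Trans. Inf. Theory 46 (2000) 1150--1158.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1--230.
\bibitem{HP} U. Haagerup, G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Math. J. 71 (1993) 889--925.
\bibitem{Macchi} O. Macchi, E. Eweda, Second-order convergence analysis of stochastic adaptive linear filtering, IEEE Trans. Automat. Control 28 (1983) 76--85.
\bibitem{Guo} L. Guo, L. Ljung, G.-J. Wang, Necessary and sufficient conditions for stability of LMS, IEEE Trans. Automat. Control 42 (1997) 761--770.
\end{thebibliography}

\end{document}
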